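# Almost Sure Global Convergence of a Randomized Self-Adaptive Projection Algorithm for the Semialgebraic Multiple-Sets Split Equality Problem in a Ball

Claude

*Autonomous unpublished manuscript*

In this article, we show that the self-adaptive step size with a random relaxation factor solves nonconvex feasibility problems globally. We treat the finite-dimensional multiple-sets split equality problem with closed semialgebraic sets, the solution being sought in a given ball. Firstly, we multiply the proximity function once by a generic quartic weight. Secondly, we describe the sets in which the iteration could be trapped. We then prove that, from every initial point outside a finite set, the iterates almost surely converge to a solution if the ball contains one, and are almost surely dense in the whole space otherwise. Infeasible local minimizers are allowed, and no constraint qualification is needed. No weight is needed for a generic polynomial of degree at least four with positive definite leading form: given the optimal value, the randomly relaxed Polyak method converges almost surely to a global minimizer from every noncritical point. Finally, examples show the role of the assumptions.

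## 1. Introduction

Let $C_i\subset\mathbb R^{n_1}$ and $Q_j\subset\mathbb R^{n_2}$ be finitely many nonempty closed sets, and let $A,B$ be matrices with the same number of rows. The multiple-sets split equality problem (MSSEP) asks for $z=(x,y)\in\mathbb R^n$, $n=n_1+n_2$, with

$$x\in\bigcap_i C_i,\qquad y\in\bigcap_j Q_j,\qquad Ax=By.\tag{1}$$

For convex sets, (1) contains the problems of Censor et al. [2] and Moudafi [3]. Dang et al. [4] solved it with a step size depending on $\|A\|$ and $\|B\|$. Following López et al. [5], Che and Chen [1] used instead a self-adaptive step of Polyak's type [6]. Apart from an auxiliary projection and an averaging step, their iteration is

$$z_{k+1}=z_k-4\sigma_k\frac{p_k(z_k)}{\|\nabla p_k(z_k)\|^2}\nabla p_k(z_k),\qquad \sigma_k\in(0,1),\tag{2}$$

where $p_k$ is the proximity function of the constraints linearized at $z_k$.

The analysis in [1] needs convexity, but Example 9 of [1] is not convex. One of its sets is $\{x: x_1^4+x_2^2-2x_3^2\le1\}$. The method nevertheless met its stopping test from distant initial points. This leads us to ask whether the self-adaptive step can be globally convergent without convexity.

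For general nonconvex sets, the published guarantees for projection methods are local [7–9]. Global results for descent methods give critical points [10] or local minimizers [11], which may be infeasible. Annealing reaches global minimizers by adding noise in all directions [12].

The step in (2) behaves differently, because its length tends to infinity at an infeasible critical point. This alone does not give convergence. A constant $\sigma_k$ can produce attracting cycles, and a random $\sigma_k$ only moves the next iterate along one line. We prove that this single random scalar is generically enough. Our results hold, for example, when the $\sigma_k$ are independent and uniform on $(0,\bar\sigma)$, with $\bar\sigma<1$.

- Theorem 11 treats a nonnegative, locally semiconcave, subanalytic function with regular growth and with explicit nondegeneracy conditions at its infeasible critical points. Almost surely, the iterates converge to a zero if one exists, and are dense in $\mathbb R^n$ otherwise.
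- Theorem 12 applies this to every semialgebraic MSSEP in a given ball, after the proximity function is multiplied by a generic weight. Only finitely many initial points are excluded.
- Corollary 13 gives global minimization of generic polynomials with positive definite leading form by the randomly relaxed Polyak step.

In the consistent case, the expected number of iterates with proximity value above $\varepsilon$ is $O(1/\varepsilon)$. The constant depends on the problem and on the initial point. We claim no polynomial bound for it, since (1) includes 0–1 linear feasibility. We also work with one fixed proximity function rather than the varying functions $p_k$; see Remark 14.

The closest earlier result known to us is due to Sumi [13]. He proved that Newton's method for a polynomial in one complex variable, with a suitable random complex relaxation, converges almost surely from all but finitely many points. This contrasts with McMullen's obstruction for deterministic rational iterations [14]; see also Shub and Smale [15] for complex systems. The idea of using random relaxation to remove cycles is taken from [13]. In that setting the noise has the full dimension of the space, and the modulus of the polynomial has no positive local minimum. Neither holds here.

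Our main new ingredient is Lemma 7, which shows how an infeasible minimizer can send the iteration to any region of the space. The passage from reachability to recurrence is standard [16]. To capture the iterates near singular solutions we use Lipschitz stratifications, which Lai and Song [17] applied to subgradient sequences; see also [18].

Section 2 collects definitions and known tools. Section 3 contains the algorithm and the proofs. Section 4 gives examples.

## 2. Preliminaries

We write $d(z,S)$ for distance, $B(z,r)$ for a closed ball, $s^+=\max\{s,0\}$ and $L(s)=\log(1/s)$, with $0\cdot L(0)=0$. The letter $\kappa$ denotes a positive constant that may change from line to line.

We use the standard properties of semialgebraic sets [19]. In particular, dimension does not increase under projection, $\dim(\overline S\setminus S)<\dim S$, discrete sets are finite, and a semialgebraic function on an open set is analytic on a dense open semialgebraic subset. Semialgebraic and real analytic functions on $\mathbb R^n$ are subanalytic [20].

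**Definition 1.** A function $f:\mathbb R^n\to\mathbb R$ is *locally semiconcave* if on each ball $f-\frac\kappa2\|\cdot\|^2$ is concave for some $\kappa$. We denote by $Df(z)$ the set of limits of $\nabla f(z_j)$, where $z_j\to z$ are points of differentiability.

As for concave functions, $Df$ has nonempty values and closed graph, is locally bounded, and equals $\{\nabla f(z)\}$ at points of differentiability. On each ball,

$$f(z')\le f(z)+\langle g,z'-z\rangle+\tfrac\kappa2\|z'-z\|^2,\qquad g\in Df(z).\tag{3}$$

If $f\ge0$, taking $z'=z-g/\kappa$ with $\kappa$ large gives, on each ball,

$$\|g\|^2\le\kappa f(z).\tag{4}$$

Hence $\sqrt f$ is locally Lipschitz. Squared distance functions and functions with locally Lipschitz gradient are locally semiconcave. The class is closed under sums and under multiplication by positive smooth functions.

**Definition 2.** A critical point $a$ of $f$ is *simple* if $f$ is $C^2$ near $a$ and $\nabla^2f(a)$ has $n$ distinct nonzero eigenvalues $\mu_1,\dots,\mu_n$. Let $e_1,\dots,e_n$ be corresponding orthonormal eigenvectors, and put $E_J=\operatorname{span}\{e_i:i\in J\}$. The *support* of a vector $u$ is $\{i:\langle u,e_i\rangle\ne0\}$.

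A simple critical point is *irreducible* if, for every nonempty $J\subsetneq\{1,\dots,n\}$, there are a vector $u$ with support $J$ and numbers $t_j\downarrow0$ such that $\nabla f(a+t_ju)\notin E_J$.

**Lemma 3.** *A simple critical point $a$ is irreducible if $f$ is $C^3$ near $a$ and $\nabla^3f(a)(e_i,e_i,e_l)\ne0$ for all $i\ne l$. Let $\mathcal B$ be the set of third-order Taylor polynomials that have zero gradient and are not simple or fail this test. Then $\mathcal B$ is semialgebraic of codimension at least $n+1$.*

*Proof.* For $l\notin J$ and $u\in E_J$,

$$\langle\nabla f(a+tu),e_l\rangle=\tfrac12t^2\nabla^3f(a)(u,u,e_l)+o(t^2).$$

This quadratic form in $u$ is not zero on $E_J$, so it is nonzero at some $u$ with support $J$. Finally, $\mathcal B$ is semialgebraic and has empty interior in the codimension $n$ subspace of polynomials with zero gradient. ∎

The next two lemmas are known, and are used only in Lemma 8.

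**Lemma 4.** *Let $X\subset\mathbb R^m$ be compact and subanalytic.*

*(i) (Lipschitz stratification [21–23].) Let finitely many compact subanalytic subsets be given, one of them a point. There are compact subanalytic sets $X^0\subset\dots\subset X^m=X$ such that each $X^j\setminus X^{j-1}$ is empty or a smooth $j$-dimensional manifold, and each given subset is a union of components of these manifolds. Write $\mathcal T_x$ for the tangent space at $x$, and $\delta(x)=d(x,X^{j-1})$ for $x\in X^j\setminus X^{j-1}$, $j\ge1$. The sets can be chosen so that, for every such $x$ and every $u\in\mathcal T_x$, some vector field $\xi$ on $X$ satisfies*

$$\xi(x)=u,\qquad \xi(y)\in\mathcal T_y\ \ (y\in X),\qquad \operatorname{Lip}\xi\le\kappa\|u\|/\delta(x).$$

*(ii) ([24].) $X$ is a finite union of compact sets, called pieces, such that any two points $x,y$ of a piece are joined in it by a path of length at most $\kappa\|x-y\|$.*

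*(iii) ([20, Theorem 0.1 and Corollary 4.9].) Given finitely many polynomials $\phi$, there is an analytic map $\pi$ from a compact real analytic manifold onto $X$ such that, in suitable local coordinates, every $\phi\circ\pi$ is zero or a monomial times a nonvanishing analytic function.*

The last assertion of (i) is the extension property of Lipschitz stratifications, applied to the field that equals $u$ at $x$ and vanishes on $X^{j-1}$.

**Lemma 5** (Whitney extension [25, Chapter VI]). *Let $Y\subset\mathbb R^m$ be compact, and let $N:Y\to\mathbb R^m$ be Lipschitz with $|\langle N(x),y-x\rangle|\le\kappa\|y-x\|^2$ on $Y$. Then some function $\Phi$ on $\mathbb R^m$ with Lipschitz gradient satisfies $\Phi=0$ and $\nabla\Phi=N$ on $Y$.*

## 3. Algorithm and Its Convergence

Let the sets in (1) be semialgebraic, and let $\Omega=B(0,R)$ with $R>0$. We consider the constrained problem

$$\text{find } z\in\Omega\text{ solving (1)}.\tag{5}$$

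For each $i$, let $\varphi_i=d(\cdot,C_i)$. If $C_i=\{c_i\le0\}$ for a polynomial $c_i$, we may take $\varphi_i=c_i^+$ instead, and then no projection onto $C_i$ is needed. Define $\psi_j$ from $Q_j$ in the same way. For $\alpha_i,\beta_j>0$, the proximity function is

$$p(z)=\frac12\sum_i\alpha_i\varphi_i(x)^2+\frac12\sum_j\beta_j\psi_j(y)^2+\frac12\|Ax-By\|^2+d(z,\Omega)^q.\tag{6}$$

Here the integer $q\ge3$ exceeds twice the degree of each polynomial used. The zeros of $p$ are the solutions of (5).

We analyze the iteration for a general function $f\ge0$. Put

$$\Gamma=\{f=0\},\qquad \Sigma=\{z:f(z)>0,\ 0\in Df(z)\}.$$

For $z\notin\Gamma\cup\Sigma$ and $g\in Df(z)$, define

$$\ell=\frac{4f(z)}{\|g\|},\qquad T(z,g,\sigma)=z-\sigma\ell\frac g{\|g\|}.\tag{7}$$

This is the projection of $z$ onto the half-space $\{z':2f(z)+\langle g,z'-z\rangle\le0\}$, relaxed by the factor $2\sigma$. We use three assumptions.

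**(A1)** $f$ is nonnegative, locally semiconcave and subanalytic.

**(A2)** As $\|z\|\to\infty$ with $g\in Df(z)$,

$$f(z)\to\infty,\qquad \liminf\frac{\langle g,z\rangle}{f(z)}\ge2,\qquad \limsup\frac{\|g\|\|z\|}{f(z)}<\infty.$$

**(A3)** $\Sigma$ is finite and consists of simple critical points.

The function (6) is semialgebraic and satisfies (A1). It satisfies (A2), with first quotient tending to $q$, because its last term dominates both $p$ and $Dp$ at infinity.

A weight supplies (A3). Let $\mathcal W$ be the open cone of polynomials $w$ of degree four with $\inf w(z)/(1+\|z\|^4)>0$. It contains weights arbitrarily close to $1$ on $\Omega$.

**Lemma 6.** *Let $p$ be semialgebraic and satisfy (A1) and (A2). For all $w\in\mathcal W$ outside a semialgebraic set of lower dimension, $f=wp$ satisfies (A1)–(A3), and every point of $\Sigma$ is irreducible.*

*Proof.* We have $Df=w\,Dp+p\nabla w$. At infinity, $\langle\nabla w,z\rangle/w\to4$ and $\|\nabla w\|\|z\|/w$ is bounded. So (A1) and (A2) hold for every $w\in\mathcal W$.

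Let $U$ be a dense open semialgebraic subset of $\{p>0\}$ on which $p$ is analytic. Let $\mathcal G_0$ be the graph of $\nabla p$ over $U$, and $\mathcal G$ the graph of $Dp$ over $\{p>0\}$. Then $\mathcal G$ is the closure of $\mathcal G_0$ in $\{p>0\}\times\mathbb R^n$, so $\dim(\mathcal G\setminus\mathcal G_0)\le n-1$.

Consider the triples $(z,g,w)\in\mathcal G\times\mathcal W$ with

$$w(z)g+p(z)\nabla w(z)=0.$$

For fixed $(z,g)$, these are $n$ independent linear conditions on $w$. Hence the triples with $(z,g)\notin\mathcal G_0$ form a set of dimension at most $\dim\mathcal W-1$.

For fixed $z\in U$, the linear map sending $w$ to the third-order Taylor polynomial of $wp$ at $z$ is onto, since $p(z)\neq0$. By Lemma 3, the triples for which this polynomial lies in $\mathcal B$ form a set of dimension at most $n+\dim\mathcal W-(n+1)$.

Exclude the projections of these two sets to $\mathcal W$. For every remaining weight, each point of $\Sigma$ is irreducible, and in particular isolated. Being semialgebraic, $\Sigma$ is finite. ∎

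The next lemma describes the sets that the iteration might never leave.

**Lemma 7.** *Assume (A1)–(A3), and let $\rho>0$. Let $S$ be closed, with $S\cap\Gamma=\varnothing$ and $S\not\subset\Sigma$. Suppose that every $z\in S\setminus\Sigma$ has some $g\in Df(z)$ with*

$$T(z,g,\sigma)\in S\quad\text{for all }\sigma\in[0,\rho].\tag{8}$$

*Then there are $a\in\Sigma$ and $J\ne\varnothing$ such that*

*(i) $a+E_J\subset S$;*

*(ii) for every $u$ with support $J$, $\nabla f(a+tu)\in E_J$ for all sufficiently small $t>0$.*

*In particular, if every point of $\Sigma$ is irreducible, then $S=\mathbb R^n$.*

*Proof.* Replace $S$ by the closure of $S\setminus\Sigma$. This preserves (8), because $\Sigma$ is finite. By (A2), $f$ attains its minimum over $S$ at some point $a$. If $a\notin\Sigma$, then (3) and (8) give a smaller value. So $a\in\Sigma$, and $a$ is not isolated in $S$.

Translate so that $a=0$, and put $H=\nabla^2f(0)$. Since $f(0)>0$ and $\nabla f(z)=O(\|z\|)$, (8) gives $c>0$ such that

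$$z-\lambda\nabla f(z)\in S\quad\text{if } z\in S\text{ is near }0,\ \lambda\ge0,\ \lambda\|z\|^2\le c.\tag{9}$$

*Step 1: the tangent cone.* Let $\mathcal C$ be the set of limits $u=\lim z_j/t_j$ with $z_j\in S$ and $t_j\to0^+$. It is a closed cone different from $\{0\}$. Apply (9) to $z_j$, first with a fixed $\lambda$ and then with $\lambda=1/t_j$. In the limit,

$$(I-\lambda H)\mathcal C\subset\mathcal C\quad(\lambda\ge0),\qquad -H\mathcal C\subset S.\tag{10}$$

The second inclusion is where the unbounded length of the self-adaptive step is used.

The first inclusion gives $e^{-sH}\mathcal C\subset\mathcal C$ for $s\ge0$. Minimality gives $\langle Hu,u\rangle\ge0$ on $\mathcal C$. Thus $\sum_i\mu_ie^{-2s\mu_i}\langle u,e_i\rangle^2\ge0$ for all $u\in\mathcal C$ and $s\ge0$. Letting $s\to\infty$ shows that $\mu_i>0$ for every $i$ in the support of $u$.

*Step 2: proof of (i).* Let $J$ be a support of largest cardinality among the vectors of $\mathcal C$, and put $E=E_J$. For $\lambda\in\mathbb R^J$ define

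$$\Psi_0(v,\lambda)=\prod_{i\in J}(I-\lambda_iH)v,\qquad \lambda^*_i=1/\mu_i>0.$$

If $u$ has support $J$, then $\Psi_0(u,\lambda^*)=0$. The derivative at this point is $(\dot v,\dot\lambda)\mapsto\mathsf M\dot v+\mathsf N\dot\lambda$, where

$$\mathsf M=\prod_{i\in J}(I-H/\mu_i),\qquad \mathsf N\dot\lambda=-\sum_{i\in J}\dot\lambda_i\,\mu_i\langle u,e_i\rangle\prod_{l\in J\setminus\{i\}}(1-\mu_i/\mu_l)\,e_i .$$

Since the eigenvalues are distinct, $\mathsf M$ vanishes on $E$ and maps $E^\perp$ bijectively to itself, while $\mathsf N$ maps $\mathbb R^J$ bijectively to $E$.

Take such a $u$ in $\mathcal C$. By the inverse function theorem, the values of $\Psi_0(u,\cdot)$ near $\lambda^*$ cover a neighborhood of $0$ in $E$. By (10), $E\subset\mathcal C$, and then $E=-HE\subset S$.

*Step 3: points close to $E$ can be sent exactly to $0$.* Fix any unit vector $u$ with support $J$. For $t>0$, let $\Psi_t(\cdot,\lambda)$ be the composition, in a fixed order, of the maps

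$$v\mapsto v-\lambda_i\nabla f(tv)/t,\qquad i\in J.$$

As $t\to0$, $\Psi_t\to\Psi_0$ in $C^1$ on bounded sets. Choose $\nu>0$ such that $\|\mathsf M\dot v\|\ge\nu\|\dot v\|$ on $E^\perp$ and $\|\mathsf N\dot\lambda\|\ge\nu\|\dot\lambda\|$. Write

$$\Psi_t(v,\lambda)=\mathsf M(v-u)+\mathsf N(\lambda-\lambda^*)+R_t(v,\lambda).\tag{11}$$

There is $r\in(0,\min_i\lambda_i^*)$ such that $R_t$ is $\nu/4$-Lipschitz on $B(u,r)\times B(\lambda^*,r)$ for all small $t$. On this set and for small $t$, (9) shows that $tv\in S$ implies $t\Psi_t(v,\lambda)\in S$.

*Claim.* If $t_j\to0^+$, $v_j\to u$ and $t_jv_j\in S$, then for large $j$ the map $\Psi_{t_j}(v_j,\cdot)$ has a zero in $B(\lambda^*,r)$.

Let $P$ be the orthogonal projection onto $E$. For $b\in E$, the equation $P\Psi_{t_j}(v_j,\lambda)=b$ reads

$$\lambda=\lambda^*+\mathsf N^{-1}\big(b-PR_{t_j}(v_j,\lambda)\big).$$

Since $R_{t_j}(v_j,\lambda^*)\to0$, the right side is a $1/4$-contraction of $B(\lambda^*,r)$ into itself when $j$ is large and $\|b\|\le\nu r/2$. Its fixed point $\lambda^j(b)$ satisfies

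$$\lambda^j(0)\to\lambda^*,\qquad \|\lambda^j(b)-\lambda^j(0)\|\le\frac{4\|b\|}{3\nu}.$$

Put $\eta_j=\Psi_{t_j}(v_j,\lambda^j(0))\in E^\perp$. Then $\eta_j\to0$.

Suppose that $\eta_j\ne0$ for infinitely many $j$, and take $b=\|\eta_j\|u$. By (11), passing from $\lambda^j(0)$ to $\lambda^j(b)$ changes the $E^\perp$-component by at most $\|\eta_j\|/3$. Hence $S$ contains points

$$t_j\|\eta_j\|(u+\eta_j'),\qquad \eta_j'\in E^\perp,\quad \tfrac23\le\|\eta_j'\|\le\tfrac43 .$$

A cluster point of $u+\eta_j'$ lies in $\mathcal C$ and has support strictly larger than $J$. This contradicts the choice of $J$ and proves the claim.

*Step 4: proof of (ii).* Suppose that $\nabla f(t_ju)\notin E$ for some $t_j\downarrow0$. Put $v_j=u-\nabla f(t_ju)$. Then $v_j\to u$ and $v_j\notin E$. Moreover, $t_jv_j\in S$ by (9), applied to $t_ju\in E\subset S$ with $\lambda=t_j$.

The claim applies to $v_j$ and also to $Pv_j$. For large $j$, it gives $\lambda,\lambda'\in B(\lambda^*,r)$ with

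$$\Psi_{t_j}(v_j,\lambda)=0=\Psi_{t_j}(Pv_j,\lambda').$$

Let $\Delta=(v_j-Pv_j,\lambda-\lambda')$, and subtract the two instances of (11). The two linear terms are orthogonal, so their sum has norm at least $\nu\|\Delta\|$. The remainders differ by at most $\nu\|\Delta\|/4$. Thus $\Delta=0$, contradicting $v_j\notin E$.

If $a$ is irreducible, (ii) forces $E_J=\mathbb R^n$, and (i) gives $S=\mathbb R^n$. ∎

Lemma 7 will bring the iterates close to $\Gamma$. To keep them there, we need a local substitute for the function $\|z-z^*\|^2$ of the convex theory.

**Lemma 8.** *Let $h:\mathbb R^n\to[0,\infty)$ be locally Lipschitz and subanalytic, with $h(0)=0$. On some ball about $0$ there is a $C^1$ function $V$ with $V(0)=0$, $V(z)\ge\|z\|^2$ and*

$$V(z')\le V(z)+\langle\nabla V(z),z'-z\rangle+\tfrac12s^2(L(s)+\kappa),\qquad s=\|z'-z\|.\tag{12}$$

*Moreover, at all points of this ball where $h$ is positive and differentiable,*

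$$\langle\nabla V,\nabla h\rangle\ge h\,(L(h)-\kappa).\tag{13}$$

*Proof.* In this proof, $x,y$ denote points of the closed unit ball $X$ of $\mathbb R^m$, $m=n+1$. Apply Lemma 4(i) to $\{0\}$ and to the parts of $\mathbb R^n\times\{0\}$ and of the graph of $h$ lying in $X$. Divide each $X^j$ into pieces by Lemma 4(ii).

Let $\Pi_x$ be the orthogonal projection onto $\mathcal T_x$, let $\Pi_x^\perp=I-\Pi_x$, and put $\delta=\infty$ on $X^0$. Lemma 4(i) gives

$$\|\Pi_y^\perp\Pi_x\|\le\kappa\|x-y\|/\delta(x).\tag{14}$$

If $\dim\mathcal T_y\le\dim\mathcal T_x$, the left side equals $\|\Pi_y-\Pi_x\|$.

Every Lipschitz path $\gamma$ in $X$ satisfies $\dot\gamma\in\mathcal T_\gamma$ almost everywhere. Indeed, this holds at each point of differentiability that is not isolated in its set $\gamma^{-1}(X^j\setminus X^{j-1})$.

*Step 1: tangent vectors at finitely many points.* For any $x_1,\dots,x_l\in X$ with $l\le m+2$, there are $u_i\in\mathcal T_{x_i}$ such that

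$$u_i-u_{i'}=L(\|x_i-x_{i'}\|)(x_i-x_{i'})+O(\|x_i-x_{i'}\|),\tag{15}$$

with a uniform constant.

To see this, let $x_i\in X^{j_i}\setminus X^{j_i-1}$. Apply Lemma 4(iii) to $\prod_iX^{j_i}$ and to the coordinates $\phi$ of all differences $x_i-x_{i'}$. Cover the manifold by finitely many relatively compact charts. At a preimage $\omega$ of the given tuple, take the vector with chart components $\omega_\nu L(|\omega_\nu|)$.

The image $(u_i)$ of this vector under $d\pi$ is tangent to $\prod_i(X^{j_i}\setminus X^{j_i-1})$, because that set has open preimage. Differentiating a monomial times a nonvanishing function shows that the derivative of $\phi$ along $(u_i)$ is $\phi L(|\phi|)+O(|\phi|)$. Since $|\phi|\log(s/|\phi|)\le s$ for $|\phi|\le s$, (15) follows.

*Step 2: a first approximation.* For $k\ge1$ put $r=e^{-k}$. Take a smooth partition of unity $\{\chi_b\}$ near $X$, indexed by points $b\in X$, with supports in $B(b,r)$, bounded overlap, and $\|\nabla^i\chi_b\|\le\kappa r^{-i}$ for $i\le2$. Choose $a_b\in B(b,2r)\cap X^j$ with $j$ as small as possible. Define

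$$U_k(x)=\frac12\sum_b\chi_b(x)\|\Pi_{a_b}^\perp(x-a_b)\|^2,\qquad \epsilon_k(x)=r+\sum_K\min\Big\{\frac{d(x,K)}r,\frac r{d(x,K)}\Big\},$$

where $K$ runs over all pieces of all the sets $X^j$. Then $\|\nabla^iU_k\|\le\kappa r^{2-i}$ for $i\le2$, and $\sum_k\epsilon_k(x)\le\kappa$.

We claim that for each $x\in X$ there is an orthogonal projection $\Pi$ with

$$\|\nabla^2U_k(x)-\Pi\|\le\kappa\epsilon_k(x),\qquad \|(I-\Pi)\Pi_y^\perp\|\le\kappa\epsilon_k(x)\quad(y\in X\cap B(x,r)).\tag{16}$$

We may assume $\epsilon=\epsilon_k(x)\le1/10$. Each $d(x,K)$ is then at most $\epsilon r$ or at least $r/\epsilon$. Let $j$ be least with $d(x,X^j)\le\epsilon r$. Whenever $\|x-b\|\le r$, we have $a_b\in X^j\setminus X^{j-1}$ and $\delta(a_b)\ge r/(2\epsilon)$.

A piece of $X^j$ containing $a_b$ is within $3r$ of $x$, so it contains a point $x'$ with $\|x'-x\|\le\epsilon r$. Join $a_b$ to $x'$ in this piece by a path $\gamma$ of length $O(r)$. By (14),

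$$\Pi_{a_b}^\perp(x'-a_b)=\int(\Pi_\gamma-\Pi_{a_b})\dot\gamma=O(\epsilon r).$$

Hence $\Pi_{a_b}^\perp(x-a_b)=O(\epsilon r)$, and so $\nabla^2U_k(x)=\sum_b\chi_b(x)\Pi_{a_b}^\perp+O(\epsilon)$. By (14), any one of these projections $\Pi^\perp_{a_b}$ satisfies (16).

Call $F$ *admissible* if $F=\sum_kU_k+\Phi$, where $\nabla\Phi$ is Lipschitz. Such an $F$ is $C^1$. For $x,y\in X$ and $s=\|y-x\|>0$, put

$$\mathcal E(x,y)=\nabla F(y)-\nabla F(x)-L(s)(y-x).$$

The terms with $e^{-k}<s$ contribute $O(s)$ to the difference of gradients. There are $L(s)+O(1)$ other terms. Therefore

$$\mathcal E(x,y)=\sum_{e^{-k}\ge s}\int_0^1\big(\nabla^2U_k(x+t(y-x))-I\big)(y-x)\,dt+O(s).$$

Now (16) and the symmetry of the Hessians give

$$\langle\mathcal E,y-x\rangle\le\kappa s^2,\qquad \|\Pi_x^\perp\mathcal E\|\le\kappa s,\qquad \|\mathcal E\|\le\kappa s\ \text{ if } y-x\perp\mathcal T_x.\tag{17}$$

*Step 3: the normal component is Lipschitz.* Let $j\ge1$, and let $F$ be admissible with $\nabla F(x)\in\mathcal T_x$ on $X^{j-1}$. We show that $N(x)=\Pi_x^\perp\nabla F(x)$ is Lipschitz on $X^j$. It suffices to compare $x\in X^j\setminus X^{j-1}$ with $y\in X^j$.

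Put $a_0=x$. If $a_i\in X^{j_i}\setminus X^{j_i-1}$ with $j_i\ge1$, let $a_{i+1}$ be a nearest point to $a_i$ in $X^{j_i-1}$. The chain ends at some $a_l\in X^0$ with $l\le m$. We have $\|a_i-a_{i+1}\|=\delta(a_i)$ and $a_i-a_{i+1}\perp\mathcal T_{a_{i+1}}$.

Apply Step 1 to $a_0,\dots,a_l,y$, and put $v=\nabla F-u$ at these points. By (15) and (17),

$$\|v(a_i)-v(a_{i+1})\|\le\kappa\delta(a_i),\qquad \|\Pi_y^\perp(v(y)-v(x))\|\le\kappa\|y-x\|.$$

Also $v(a_i)\in\mathcal T_{a_i}$ for $i\ge1$, and $v(a_l)=0$.

Start with the field $\xi=0$. For $i=l-1,\dots,1$, the vector $v(a_i)-\xi(a_i)$ is tangent and has norm $O(\delta(a_i))$. Add to $\xi$ the field that Lemma 4(i) provides for this vector. The resulting tangent field has $\operatorname{Lip}\xi\le\kappa$ and $\xi(a_1)=v(a_1)$.

Thus $\zeta=v-\xi$ satisfies $\|\zeta(x)\|\le\kappa\delta(x)$. Since $u$ and $\xi$ are tangent, (14) gives

$$N(y)-N(x)=\Pi_y^\perp(\zeta(y)-\zeta(x))+(\Pi_x-\Pi_y)\zeta(x)=O(\|y-x\|).$$

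*Step 4: removing the normal component.* As $X^0$ is finite, some admissible $F$ has $\nabla F=0$ on $X^0$. Suppose that $N=0$ on a compact set $Y$ with $X^{j-1}\subset Y\subset X^j$, and let $K$ be a piece of $X^j$.

By Step 3, $N$ is Lipschitz on $Y\cup K$. The other condition of Lemma 5 follows at once if $x$ or $y$ lies in $Y$. For $x,y\in K$, a short path $\gamma$ in $K$ gives

$$\langle N(x),y-x\rangle=\int\langle N(x)-N(\gamma),\dot\gamma\rangle=O(\|y-x\|^2).$$

Subtracting the function from Lemma 5 keeps $F$ admissible and makes $N=0$ on $Y\cup K$. After finitely many such corrections, $\nabla F(x)\in\mathcal T_x$ on all of $X$.

*Step 5: conclusion.* Put $V(z)=F(z,0)-F(0)$. Integrating the first inequality of (17) gives (12). The third, at $x=0$, gives $\nabla V(z)=L(\|z\|)z+O(\|z\|)$, so $V(z)\ge\|z\|^2$ near $0$.

Finally, let $x=(z,0)$ and $y=(z,h(z))$. Since $\mathcal T_x\subset\mathbb R^n\times\{0\}$, the third inequality of (17) yields

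$$\nabla F(y)=\big(\nabla V(z),\,hL(h)\big)+O(h).$$

This vector is tangent to the graph of $h$, hence orthogonal to the bounded vector $(\nabla h(z),-1)$. This proves (13). ∎

**Lemma 9.** *Assume (A1), and let $\bar\sigma<1$. Every $\bar z\in\Gamma$ has arbitrarily small open neighborhoods $G$, disjoint from $\Sigma$, with a function $V:G\to[0,1]$ such that $z'=T(z,g,\sigma)$ satisfies*

$$z'\in G,\qquad V(z')\le V(z)-\sigma f(z)\tag{18}$$

*for all $z\in G\setminus\Gamma$, $g\in Df(z)$ and $\sigma\in(0,\bar\sigma]$.*

*Proof.* Let $\bar z=0$, and apply Lemma 8 to $h=\sqrt f$. Passing to limits of gradients in (13) gives

$$\langle\nabla V(z),g\rangle\ge2f(z)\big(L(\sqrt{f(z)})-\kappa\big).$$

Near $0$ the right side is at least $4f(z)$. Hence $g\ne0$, and $\ell\le\|\nabla V(z)\|\to0$ as $z\to0$. By (4), $f(z)\le\kappa\ell^2$, so $L(\sqrt{f(z)})\ge L(\ell)-\kappa$. Using (12) and $\sigma L(\sigma)\le1$, we obtain for $z$ near $0$

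$$\begin{aligned}V(z')-V(z)&\le-\tfrac12\sigma\ell^2(L(\ell)-\kappa)+\tfrac12\sigma^2\ell^2(L(\ell)+L(\sigma)+\kappa)\\&\le-\tfrac12\sigma\ell^2\big((1-\bar\sigma)L(\ell)-\kappa\big)\le-\sigma f(z).\end{aligned}$$

Since $V(z)\ge\|z\|^2$, we may take $G=\{V<\eta\}$ for any sufficiently small $\eta>0$. ∎

We can now state the method.

**Algorithm 10.** Fix $0<\rho\le\bar\sigma<1$ and $z_0\notin\Sigma$. Given $z_k$, choose measurably any $g_k\in Df(z_k)$, and then draw $\sigma_k$. If $f(z_k)=0$, put $z_{k+1}=z_k$. Otherwise put

$$z_{k+1}=z_k-4\sigma_k\frac{f(z_k)}{\|g_k\|^2}g_k.\tag{19}$$

Conditionally on the history $\mathcal F_k$ up to the choice of $g_k$, the variable $\sigma_k$ must have a density that vanishes outside $(0,\bar\sigma)$, is at most $1/\rho$, and is at least $\rho$ on $(0,\rho)$.

Independent uniform variables on $(0,\bar\sigma)$ satisfy this with $\rho=\bar\sigma$. In general $\mathbb E[\sigma_k\mid\mathcal F_k]\ge\rho^3/2$. Under (A3), the iterates almost surely avoid the finite set $\Sigma$, so (19) is well defined. Put

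$$W(z)=\log(1+\|z\|^2)+3\sum_{a\in\Sigma}L(\|z-a\|)^+.$$

**Theorem 11.** *Assume (A1)–(A3), and let $\{z_k\}$ be generated by Algorithm 10.*

*(i) Suppose that $\Gamma\ne\varnothing$ and every point of $\Sigma$ is irreducible. Then, for every $z_0\notin\Sigma$, the sequence converges almost surely to a point of $\Gamma$. Moreover, for all $\varepsilon>0$,*

$$\mathbb E\,\#\{k:f(z_k)>\varepsilon\}\le\kappa\big(1+W(z_0)+\varepsilon^{-1}\big),\tag{20}$$

*where $\kappa$ depends only on $f$, $\rho$ and $\bar\sigma$.*

*(ii) Suppose that $\Gamma=\varnothing$ and every point of $\Sigma$ is irreducible. Then, for every $z_0\notin\Sigma$, the sequence is almost surely dense in $\mathbb R^n$.*

*(iii) Suppose that $\Gamma\ne\varnothing$ and $f$ is analytic on $\{f>0\}$. Then the conclusion of (i) holds if and only if there is no affine subspace $a+E$ of positive dimension that is disjoint from $\Gamma$ and satisfies $\nabla f(a+E)\subset E$.*

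*Proof.* A subspace as in (iii) contains initial points outside $\Sigma$, and the iterates never leave it. This proves the necessity in (iii).

In the remaining cases, let $G$ be a nonempty open set containing $\Gamma$, and let $\tau=\inf\{k:z_k\in G\}$. We first prove that

$$\mathbb E\tau\le\kappa_G(1+W(z_0)).\tag{21}$$

*Step 1: $G$ can be reached.* Put $G_0=G$. Let $G_{N+1}$ consist of $G_N$ and of all $z\notin\Gamma\cup\Sigma$ such that, for every $g\in Df(z)$, some $\sigma\in[0,\rho]$ gives $T(z,g,\sigma)\in G_N$. These sets are open, because $Df$ is locally bounded with closed graph.

Let $S=\mathbb R^n\setminus\bigcup_NG_N$, and take $z\in S\setminus\Sigma$. The vectors $g\in Df(z)$ for which $T(z,g,[0,\rho])$ misses $G_N$ form a decreasing sequence of nonempty compact sets. A vector in their intersection satisfies (8).

Suppose that $S\not\subset\Sigma$. In cases (i) and (ii), Lemma 7 gives $S=\mathbb R^n$, which is impossible as $G\ne\varnothing$. In case (iii), it gives $a+E_J\subset S\subset\{f>0\}$. By analyticity, $\nabla f(a+tu)\in E_J$ for all real $t$ and all $u$ with support $J$. By continuity, $\nabla f(a+E_J)\subset E_J$, contrary to the hypothesis. Hence the sets $G_N$ cover $\mathbb R^n\setminus\Sigma$.

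*Step 2: a uniform probability.* For every compact $K\subset G_N$ there is $\theta>0$ such that, on the event $\{z_k\in K\}$,

$$\mathbb P(\text{one of }z_k,\dots,z_{k+N}\text{ lies in }G\mid\mathcal F_k)\ge\theta.\tag{22}$$

This is clear for $N=0$. Let $K\subset G_{N+1}$. The pairs $(z,g)$ with $z\in K\setminus G$ and $g\in Df(z)$ form a compact set on which $T$ is continuous. For each pair, $T(z,g,\cdot)$ maps some nondegenerate closed subinterval of $(0,\rho)$ into $G_N$. The same interval works on a compact neighborhood of the pair.

A finite cover now gives a compact subset of $G_N$ that is reached from $K\setminus G$ in one step with probability bounded below. Induction proves (22).

*Step 3: return to a compact set.* Let $z=z_k\notin G$ and $z'=z_{k+1}$. Projecting $z'-a$ onto the direction of $g_k$, and using $\int_{\mathbb R}L(|s|)^+ds=2$, gives

$$\mathbb E\big[L(\|z'-a\|)^+\mid\mathcal F_k\big]\le\frac2{\rho\ell}.\tag{23}$$

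For large $\|z\|$, (A2) gives $\langle g_k,z\rangle\ge(1+\bar\sigma)f(z)$ and $\ell\ge\|z\|/\kappa$. Hence

$$\|z'\|^2\le\|z\|^2-\tfrac12(1-\bar\sigma)\sigma_k\ell^2,\qquad \log(1+\|z'\|^2)\le\log(1+\|z\|^2)-\sigma_k/\kappa,$$

while the bound in (23) tends to zero.

Near $a\in\Sigma$, the Hessian is nonsingular, so $\ell$ is comparable to $1/\|z-a\|$. There,

$$\mathbb E[W(z')\mid\mathcal F_k]\le2L(\|z-a\|)+\kappa,\qquad W(z)\ge3L(\|z-a\|).$$

Consequently, outside some compact set $K$ disjoint from $\Sigma$, the expectation of $W$ drops by at least a fixed $c>0$. On $K\setminus G$, the length $\ell$ lies between two positive constants, so $\mathbb E[W(z')\mid\mathcal F_k]$ is bounded by (23). Thus, on $\{k<\tau\}$,

$$\mathbb E[W(z_{k+1})\mid\mathcal F_k]\le W(z_k)-c+\kappa\mathbf 1_K(z_k).\tag{24}$$

By Step 1, $K\subset G_N$ for some $N$. By (22),

$$\theta\sum_k\mathbb P(k<\tau,\ z_k\in K)\le\sum_k\mathbb P(k<\tau\le k+N)\le N.$$

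Summing (24) and using $W\ge0$ gives $c\,\mathbb E\tau\le W(z_0)+\kappa N/\theta$. This is (21).

*Step 4: conclusion.* If $\Gamma=\varnothing$, apply (21) to each member of a countable base of open balls. This proves (ii).

If $\Gamma\ne\varnothing$, choose for each point of $\Gamma$ a bounded neighborhood as in Lemma 9, and let $G$ be their union. From time $\tau$ on, the iterates stay in one of these neighborhoods, and $\sum_{k\ge\tau}\sigma_kf(z_k)\le1$ by (18). Therefore

$$\mathbb E\sum_{k\ge\tau}f(z_k)\le2/\rho^3.$$

Together with (21), this proves (20). It also shows that almost surely $f(z_k)\to0$, so the bounded sequence $\{z_k\}$ has a cluster point $z^*\in\Gamma$. By Lemma 9, $z^*$ has arbitrarily small neighborhoods that the iterates cannot leave. Hence $z_k\to z^*$. ∎

**Theorem 12.** *Let the sets $C_i,Q_j$ be nonempty, closed and semialgebraic, and let $p$ be given by (6). For almost every weight $w\in\mathcal W$, there is a finite set $\Sigma$ such that Algorithm 10 for $f=wp$ has the following properties for every $z_0\notin\Sigma$.*

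*(i) If (5) has a solution, then $z_k$ converges almost surely to a solution of (5), and (20) holds with $p(z_k)$ in place of $f(z_k)$.*

*(ii) If (5) has no solution, then almost surely $\{z_k\}$ is dense in $\mathbb R^n$, and $\inf_kp(z_k)=\min p$.*

*Proof.* Combine Lemma 6 and Theorem 11, noting that $\inf w>0$. ∎

**Corollary 13.** *Fix an even degree of at least four. For almost every polynomial $F$ of this degree with positive definite leading form, the following holds for every level $F_0\in\mathbb R$ and every noncritical $z_0$. Let*

$$z_{k+1}=z_k-2\sigma_k\frac{F(z_k)-F_0}{\|\nabla F(z_k)\|^2}\nabla F(z_k)$$

*when $F(z_k)>F_0$, and $z_{k+1}=z_k$ otherwise, with $\sigma_k$ as in Algorithm 10.*

*(i) If $F_0\ge\min F$, then almost surely $z_k$ converges to a point where $F\le F_0$. For $F_0=\min F$, the limit is a global minimizer.*

*(ii) If $F_0<\min F$, then almost surely $\inf_kF(z_k)=\min F$.*

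*Proof.* At each point, the third-order Taylor polynomial depends linearly and surjectively on $F$. The dimension count in Lemma 6 shows that almost every $F$ has finitely many critical points, all irreducible.

The iteration is (19) for $f=((F-F_0)^+)^2$, which satisfies (A1) and (A2). Where $f>0$, its gradient is a positive multiple of $\nabla F$. At points of $\Sigma$, its Hessian is a positive multiple of $\nabla^2F$. So (A3) holds, every point of $\Sigma$ is irreducible, and Theorem 11 applies. ∎

**Remark 14.** Suppose that the sets are compact and subanalytic, and are described by their distance functions. Suppose also that the auxiliary sets of [1] are the whole spaces. Wherever the projections are unique, Algorithm 6 of [1] is then (19) for the function (6) without its last term, with relaxation $(1-\gamma_k)\sigma_k$, where $\gamma_k$ is its averaging parameter. This function satisfies (A1) and (A2). So Theorem 11 needs no weight whenever $\Sigma$ is finite and consists of irreducible points.

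For polynomial constraints, [1] divides $\alpha_i$ by $\|\nabla c_i(x_k)\|^2$ at each step. The direction need not then be the gradient of a fixed function, and we make no global claim for that variant.

## 4. Examples

The following examples are verified by hand.

**Example 15.** Example 9 of [1] has polynomial constraints, and $z=0$ is a solution. Its first set contains $(0,\sqrt3,\pm1)$ but not $(0,\sqrt3,0)$, so convex theory does not apply. Theorem 12 applies for every $R>0$. For almost every weight, Algorithm 10 converges almost surely from all but finitely many initial points. The bound (20) grows only logarithmically in $\|z_0\|$ as $\|z_0\|\to\infty$.

**Example 16** (the role of randomness). Let $n=1$, $c(z)=z^3-2z+2$ and $f=c^2/2$. The set $\Sigma=\{\pm\sqrt{2/3}\}$ consists of simple critical points, and irreducibility is automatic in dimension one. The point $\sqrt{2/3}$ is an infeasible local minimizer, which attracts gradient descent with a small fixed step.

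With $\sigma_k\equiv1/2$, (19) is Newton's method for $c$. It has the classical cycle $0\mapsto1\mapsto0$, which is attracting because $c''(0)=0$. Both deterministic methods therefore fail on open sets. By Theorem 11, Algorithm 10 converges almost surely to the real root from every $z_0\notin\Sigma$.

**Example 17** (the role of the weight). In $\mathbb R^2$, let $\|b\|=2$ and

$$f(z)=\min\{1+\|z\|^2,\ 2\|z-b\|^2\}.$$

Then (A1) and (A2) hold, $\Gamma=\{b\}$, and $\Sigma=\{0\}$ with Hessian $2I$. Outside the disc $B(2b,3)$, the function is radial. Every line through $0$ that misses this disc is invariant, so no choice of relaxations succeeds from an open set of initial points. Thus nonsingular Hessians are not enough. By Lemma 6, multiplication by almost any $w\in\mathcal W$ removes this trap.

Simple critical points are not enough either. For $f(\zeta)=|\zeta^2+1|^2$ on $\mathbb C=\mathbb R^2$, we have $\Sigma=\{0\}$ with Hessian eigenvalues $\pm4$. The real axis is invariant and contains no zero, which is the obstruction in Theorem 11(iii).

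**Example 18** (the role of semiconcavity). Let $n=1$ and $f(z)=(1+|z|)^2$ on $[-2,2]$. For $0<z\le1$, (19) gives $z'=z-2\sigma(1+z)$, which lies in $[-1,z]$ when $\sigma\le1/2$. Negative $z$ is symmetric, and $|z'|\le1$ when $z=0$. Hence $[-1,1]$ is invariant, whatever zeros $f$ has elsewhere. At a convex kink the step stays bounded, and the escape in Lemma 7 does not occur.
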